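# Convexification beyond single neurons for binarized networks with restricted cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Gómez described the convex hull of the graph of one binarized neuron by bounds and two piecewise linear inequalities. We extend their description to entire networks, of any depth and fan-in, that are series–parallel and satisfy a condition we call pairwise. This class contains every network in which no connection lies on two cycles. The description uses only the original variables and can be separated in a linear number of operations. For a wider class, defined by a bounded width parameter, we give exact extended formulations of linear size. We also prove that, when no neuron is constant, the single-neuron inequalities give the hull of a network if and only if its underlying graph is a forest.

## 1. Introduction

Binarized neural networks (BNNs) [13] have weights and activations in $\{-1,1\}$, which makes them cheap to store and evaluate. Verifying a trained BNN, however, is a discrete optimization problem. Mixed-integer methods and convex relaxations [11, 15, 16] both depend on how well the convex hull of the network's graph is approximated.

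Han and Gómez [11] found this hull for one neuron. Imposing their inequalities neuron by neuron gives a relaxation of any network, but it lets each neuron make its own assumptions about how its inputs are correlated. Around a cycle of connections, these assumptions can contradict each other.

We determine the missing inequalities for a class of networks with arbitrarily many neurons, layers and cycles. We also show that some inequality is missing whenever a cycle is present and no neuron is constant.

## 2. Preliminaries

### 2.1. Notation

A *law* is a probability distribution, and a *coupling* of several laws is a joint law with those marginals. Cycles, forests, minors and treewidth refer to the underlying undirected graph. A *block* is a bridge or a maximal 2-connected subgraph. The incidence graph between vertices and blocks is a forest. A graph is *series–parallel* if it has no $K_4$ minor.

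### 2.2. BNNs: terminology

A network is an acyclic digraph $D=(V,E)$ without parallel arcs, of size $|D|=|V|+|E|$. Its sources are the inputs. Every other vertex $v$ is a neuron, with in-neighbors $N(v)$, fan-in $n_v=|N(v)|$, and output

$$y_v=\operatorname{sign}\Big(\sum_{i\in N(v)}w_{iv}y_i+\theta_v\Big),\qquad w_{iv}\in\{-1,1\},$$

where $\operatorname{sign}(0)=1$. Zero weights correspond to missing arcs. An affine output layer only defines an objective function, so it is not part of $D$.

We work with $x_v=(y_v+1)/2$. The *literal* $p_{iv}$ is $x_i$ if $w_{iv}=1$, and $1-x_i$ otherwise. With $b_v=\lceil(n_v-\theta_v)/2\rceil$, neuron $v$ imposes

$$x_v=1\iff\sum_{i\in N(v)}p_{iv}\ge b_v.\tag{1}$$

Throughout, **no neuron is constant**, meaning $1\le b_v\le n_v$. A constant neuron can be absorbed into later biases. We study

$$S=\{x\in\{0,1\}^V:\ \text{(1) holds for every neuron}\}.$$

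A point lies in $\operatorname{conv}(S)$ exactly when it is the mean of a law on $S$.

### 2.3. Known convex hulls

The hull $K_v$ of a single neuron is given by the bounds and

$$\sum_i\min\{p_{iv},x_v\}\ge b_vx_v,\qquad\sum_i\min\{1-p_{iv},1-x_v\}\ge(n_v-b_v+1)(1-x_v).\tag{2}$$

This is the main theorem of [11], extended to nonzero biases by Kim and Luedtke [15]. Let $R$ be the set of $x\in[0,1]^V$ that satisfy (2) for every neuron. Lubczyk and Neto [16] studied the hull of two neurons in the same layer.

More is known for AND gates, where $b_v=n_v$ and all weights are positive. Exactness of $R$ is characterized in [3, 8] for one layer and in [12] for several layers. Padberg [17] treats two-input gates on a series–parallel graph, and Del Pia and Di Gregorio [7] treat a cycle of larger gates. Compact formulations for AND gates under bounded incidence treewidth appear in [4]. For general constraints, the treewidth formulations of [2], applied directly to (1), are exponential in the fan-in.

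### 2.4. Results used in the proofs

**Fact 1** (Vorob'ev [19]). Let each node of a forest carry a set of binary variables and a law on them. Suppose that the nodes carrying any one variable are connected, and that adjacent laws agree on their common variables. Then all these laws are marginals of one law.

**Fact 2** (Jeroslow [14]). A point of $[0,1]^n$ is a convex combination of binary vectors of a given parity if and only if its $\ell_1$-distance to every binary vector of the other parity is at least 1.

**Fact 3** (Padberg [17]; see also [1]). Let $G$ be a loopless series–parallel multigraph with a binary variable at each vertex. Give each edge a law on its ends, consistently on the vertices, and let $d_e$ be the probability that the ends of $e$ differ. These laws have a common extension if and only if

$$\sum_{e\in\Gamma\setminus F}d_e+\sum_{e\in F}(1-d_e)\ge1$$

for every cycle $\Gamma$ and every $F\subseteq\Gamma$ of odd size. Cycles of length two force parallel edges to have equal laws, so this reduces to the simple case.

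**Fact 4** (Eisenbrand and Rothvoss [10]). For each integer matrix $A$ with distinct rows there is an integer $m\ge1$ with the following property. For each residue class modulo $m$ of integer vectors $h$, there are a matrix $A'$ and an affine map $\varphi$ such that, throughout the class,

$$\operatorname{conv}\{z\text{ integer}:Az\le h\}=\{z:A'z\le\varphi(h)\}.$$

### 2.5. Contributions

Theorem 1 describes $\operatorname{conv}(S)$ in the original variables for pairwise series–parallel networks. It reduces to (2) for one neuron and keeps linear-time separation. Theorem 2 gives extended formulations of linear size when a width parameter is bounded. That parameter allows unbounded fan-in and arbitrarily many small clusters of neurons, such as the pair in [16]. Theorem 3 shows that $R$ is exact precisely for forests, for all thresholds and signs.

Wide dense layers are outside the scope of Theorems 1 and 2, although §3.4 gives relaxations for them. As in [11], a norm constraint on the inputs is not part of the set being convexified. We report no computational experiments.

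## 3. Convex hull description of a network

For a block $B$, let $N_B(v)$ be the set of in-neighbors of $v$ along arcs of $B$. We call $D$ **pairwise** if, for all $v$ and $B$,

- $|N_B(v)|\le2$, and
- if $|N_B(v)|=2$, then no arc of $B$ leaves $v$.

A neuron may belong to many blocks, so its fan-in is unrestricted. If no arc lies on two cycles, every block is a bridge or a cycle, and $D$ is pairwise and series–parallel.

*Links.* In a pairwise network, a *link* is a pair $e=(v,B)$ with $N_B(v)\ne\emptyset$. It is *single*, with ends $p_{iv},x_v$, if $N_B(v)=\{i\}$. It is *double*, with ends $p_{iv},p_{jv}$, if $N_B(v)=\{i,j\}$. For a link with ends $p,q$, put

$$s_e=p+q,\qquad\ell_e^0=|p-q|,\qquad u_e^0=\min\{s_e,2-s_e\}.$$

Two bits with means $p,q$ can differ with probability $\delta_e$ exactly when $\delta_e\in[\ell_e^0,u_e^0]$, and $\delta_e$ then determines their joint law. We write our inequalities for an interval $[\ell_e,u_e]$ of candidate values of $\delta_e$.

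*Inequalities of a neuron.* Neuron $v$ has two *sides*:

$$(\lambda,b,\sigma_e)=(x_v,\ b_v,\ s_e)\quad\text{and}\quad(\lambda,b,\sigma_e)=(1-x_v,\ n_v-b_v+1,\ 2-s_e).$$

On each side, define the following terms for the links of $v$.

| link | $M_e$ | $A_e$ | $C_e$ |
|---|---|---|---|
| single | $\sigma_e-\ell_e$ | $\sigma_e-\ell_e$ | $0$ |
| double | $\min\{4\lambda,\,2\sigma_e,\,2\lambda+\sigma_e-\ell_e\}$ | $\min\{2\lambda,\sigma_e+u_e\}$ | $\min\{2\lambda,\sigma_e-\ell_e\}$ |

The inequalities of $v$ are, for both sides and every set $F$ of its links,

$$\sum_eM_e-2b\lambda\ge0,\tag{3}$$

$$\sum_{e\notin F}A_e+\sum_{e\in F}C_e-2\Big\lceil\frac{b-|F|}2\Big\rceil\lambda\ge0.\tag{4}$$

*Inequalities of a block.* The links of $B$ are the edges of a multigraph $G_B$, in which a single link joins $i$ to $v$ and a double link joins $i$ to $j$. Thus $G_B$ arises from $B$ by suppressing the vertices with two incoming arcs. For a set $\Gamma$ of links, let $\varepsilon(\Gamma)$ count the negative weights on their arcs. The inequalities of $B$ are

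$$\sum_{e\in\Gamma\setminus F}u_e+\sum_{e\in F}(1-\ell_e)-1\ge0\tag{5}$$

for all cycles $\Gamma$ of $G_B$ and all $F\subseteq\Gamma$ with $|F|\not\equiv\varepsilon(\Gamma)\pmod2$.

*The recursion.* A *unit* is a neuron or a 2-connected block. Let $g_k$ be the smallest left-hand side among the inequalities of unit $k$. The links $(v,B)$ with $B$ 2-connected form a forest on the units. Root each of its trees arbitrarily.

For a link on a bridge, set $\ell_e=\ell_e^0$ and $u_e=u_e^0$. Then proceed from the leaves. Let $k$ be a nonroot unit with parent link $e$, whose other links already have their bounds. Expand the minima in $g_k$ into affine pieces. Each piece involves $e$ through one term $-\ell_e$, through one term $+u_e$, or not at all. Grouping the pieces accordingly gives

$$g_k=\min\{\alpha_k,\ \beta_k-\ell_e,\ \gamma_k+u_e\},$$

where an empty group has value $+\infty$. Set

$$\ell_e=\max\{\ell_e^0,-\gamma_k\},\qquad u_e=\min\{u_e^0,\beta_k\}.\tag{6}$$

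By induction, $-\ell_e$, $u_e$ and $g_k$ are concave piecewise linear functions of $x$.

**Theorem 1.** *If $D$ is pairwise and series–parallel, then*

$$\operatorname{conv}(S)=\big\{x\in[0,1]^V:\ \ell_e(x)\le u_e(x)\text{ for all links }e,\quad g_k(x)\ge0\text{ for all units }k\big\}.$$

Suppose that $D$ is a forest, for instance one neuron with its inputs. Every link then lies on a bridge, and (3) is (2) multiplied by two. Inequality (4) is redundant, since $0\le A_e=M_e\le2\lambda$ gives $\sum_{e\notin F}A_e\ge2\lambda\max\{b-|F|,0\}$. Theorem 1 therefore contains the theorem of [11].

We first describe the hull with additional variables, and then eliminate them.

### 3.1. Descriptions in extended formulations

We begin with an arbitrary network. Partition $V$ into *clusters*, and let $\hat D$ be the simple graph obtained by identifying each cluster to one vertex. For a cluster $U$, let $N(U)$ be its in-neighbors outside $U$. For a block $B$ of $\hat D$ containing $U$, let $N_B(U)$ be those in-neighbors that lie in clusters of $B$. These sets partition $N(U)$.

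The *width* of the partition is the maximum of the numbers $|U|$, the numbers $|N_B(U)|$, and the treewidth of $\hat D$. The networks of Theorem 1 have width at most 2 with singleton clusters. Two neurons sharing any number of inputs have width 2 when placed in one cluster.

**Lemma 1.** *A point $x$ lies in $\operatorname{conv}(S)$ if and only if there are*

- *for each cluster $U$, a law $\mu_U$ on the variables $U\cup N(U)$, with means given by $x$, under which (1) holds for the neurons of $U$;*
- *for each block $B$ of $\hat D$, a law $\mu_B$ on the variables in its clusters,*

*such that $\mu_U$ and $\mu_B$ agree on $U\cup N_B(U)$ whenever $U\in B$.*

*Proof.* Necessity follows by taking marginals. For sufficiency, apply Fact 1 to the incidence forest of clusters and blocks. The variables common to $\mu_U$ and $\mu_B$ are $U\cup N_B(U)$. A variable of $U$ occurs at $U$, at the blocks containing $U$, and at some clusters of those blocks. These nodes are connected. ∎

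The next lemma replaces counting by counting modulo a constant. This removes the dependence on the fan-in. The idea of gaining convexity within a residue class appears in [6, 10].

**Lemma 2.** *For all $d,r\ge1$ there is an integer $m\ge1$ with the following property. Let $X_1,\dots,X_n$ be random vectors in $\{0,\dots,r\}^d$, and let $b\in\mathbb Z^d$. Suppose that $\sum_jX_j\equiv b\pmod m$ always, and that $\mathbb E\sum_jX_j\ge b$. Then the laws of the $X_j$ have a coupling in which $\sum_jX_j\ge b$ always.*

*For $d=1$ one can take $m=\max\{r-1,1\}\operatorname{lcm}(1,\dots,r)$.*

*Proof.* We treat $d=1$ here and $d\ge2$ in the Appendix. Write $m=qL$ with $L=\operatorname{lcm}(1,\dots,r)$. Among the couplings that satisfy the congruence, choose one minimizing $\mathbb E(\sum_jX_j)^2$.

Suppose that two atoms $\xi,\xi'$ satisfy $\sum_j(\xi'_j-\xi_j)\ge2m$. For each $a\in\{1,\dots,r\}$, pack the indices with $\xi'_j-\xi_j=a$ into bundles of $L/a$ indices. The unpacked positive differences sum to less than $rL$. Hence there are more than $2q-r\ge q-1$ bundles. Exchange the coordinates of $q$ bundles between equal small masses of $\xi$ and $\xi'$. Each sum moves by $m$ toward the other. This preserves the marginals and the congruence and lowers the second moment, a contradiction.

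Thus any two sums in the support differ by at most $m$. If one were below $b$, all would be at most $b$, and the mean would be below $b$. ∎

**Theorem 2.** *There is a function $f$ such that, if $D$ has a partition of width at most $\omega$, then $\operatorname{conv}(S)$ is the projection of a linear system with at most $f(\omega)|D|$ variables and constraints.*

*If $D$ has treewidth at most $\omega$ and all $|N_B(v)|\le r$, where $r,\omega\ge1$, then size $2^{O(r\omega)}|D|$ suffices.*

*Proof.* We represent the laws of Lemma 1 linearly. Let $r\ge1$ bound all $|N_B(U)|$.

For a block $B$, take a tree decomposition of width at most $\omega$ with no more bags than $B$ has clusters. Replace each cluster $U$ in each bag by $U\cup N_B(U)$. The bags containing a variable remain connected, because adjacent clusters share a bag. Introduce a law on each enlarged bag and require adjacent laws to agree. By Fact 1, this represents exactly the possible marginals of $\mu_B$.

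For a cluster $U$, introduce the probability $\lambda_\eta$ of each assignment $\eta\in\{0,1\}^U$, as in the disjunctive formulation of [11]. If $U$ contains no neuron, nothing more is needed. Otherwise let it contain $d$ neurons, and fix $\eta$. Let $X_B\in\{0,\dots,r\}^d$ count, for each neuron $v\in U$, the literals from $N_B(U)$ that equal $\eta_v$. The conditions (1) become $\sum_BX_B\ge b$ for an integer vector $b$ depending on $\eta$.

Take $m$ from Lemma 2. For each coordinate, add $m-1$ dummy summands, each equal to zero or to that unit vector. Put $b'=b+(m-1)\mathbf1$. Then $\sum_BX_B\ge b$ holds exactly when the dummies can make the total both congruent to $b'$ and at least $b'$.

Form a layered digraph with one layer per summand, whose nodes record the partial sum modulo $m$. This is the usual construction for parity [5]. Each node has an outgoing arc for every assignment of the next set $N_B(U)$, or of the next dummy. Require a flow of value $\lambda_\eta$ from residue $0$ to residue $b'$ whose flow-weighted total of summands is at least $\lambda_\eta b'$.

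Every admissible $\mu_U$ yields such flows. Conversely, if $\lambda_\eta>0$, decompose the flow into paths and normalize. Recouple the summands by Lemma 2, and draw the assignment of each $N_B(U)$ from its original conditional law given $X_B$. This produces an admissible $\mu_U$ whose marginals on the sets $U\cup N_B(U)$ are sums of arc flows. The conditions of Lemma 1 are therefore linear.

The blocks contain $O(|D|)$ clusters in total, counted with multiplicity, so the size is linear for fixed width. With singleton clusters, we have $d\le1$ and $m=2^{O(r)}$, and each enlarged bag has at most $(r+1)(\omega+1)$ variables. ∎

For $r=2$ the flows can be replaced by explicit inequalities. The next lemma also follows from the matching theory of Edmonds and Johnson [9].

**Lemma 3.** *Let $X_j\in\{0,1,2\}$ have laws with $a_j=\Pr(X_j\ge1)$ and $c_j=\Pr(X_j=2)$, and let $b\in\mathbb Z$. A coupling with $\sum_jX_j\ge b$ exists if and only if*

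$$\sum_j(a_j+c_j)\ge b\quad\text{and}\quad\sum_{j\notin F}a_j+\sum_{j\in F}c_j\ge\Big\lceil\frac{b-|F|}2\Big\rceil\ \text{ for all }F.$$

*Proof.* The first condition is clearly necessary. For the second, sum $X_j\le2\cdot\mathbf1[X_j\ge1]$ over $j\notin F$ and $X_j\le1+2\cdot\mathbf1[X_j=2]$ over $j\in F$. Divide by two, round, and take expectations.

Conversely, put $\pi_j=a_j-c_j$, $\rho=\sum_j(a_j+c_j)-b$ and $\Delta(F)=\|\pi-\mathbf1_F\|_1$. All congruences below are modulo 2. The second condition gives $\rho+\Delta(F)\ge1$ whenever $|F|\not\equiv b$. Hence

$$\eta=\max\Big\{0,\ \max_{|F|\not\equiv b}\big(1-\Delta(F)\big)\Big\}\le\min\{1,\rho\}.$$

We have $\Delta(F)+\eta\ge1$ when $|F|\not\equiv b$. The triangle inequality gives $\Delta(F)\ge\eta$ when $|F|\equiv b$. By Fact 2, $(\pi,\eta)$ is the mean of a binary random vector $(\Pi,Y)$ with $\sum_j\Pi_j+Y\equiv b$.

Draw each $X_j$ from its law conditioned on having parity $\Pi_j$. Then $\sum_jX_j+(1-Y)\equiv b+1$, and this sum has mean $b+1+\rho-\eta\ge b+1$. Lemma 2, with $m=2$, gives a coupling in which this sum is always at least $b+1$. In that coupling $\sum_jX_j\ge b$. ∎

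**Proposition 1.** *Let $D$ be pairwise and series–parallel. A point $x\in[0,1]^V$ lies in $\operatorname{conv}(S)$ if and only if there are $\delta_e\in[\ell_e^0,u_e^0]$ such that (3)–(5) hold with $\ell=u=\delta$.*

*Proof.* Associate the first side of neuron $v$ with the event that its output is 1, and the second with the event that it is 0. On a given side, let $X_e$ count the input literals of link $e$ that take this output value. The event has probability $\lambda$, and (1) requires $\sum_eX_e\ge b$ on it. Let $a_e$ and $c_e$ be the probabilities that the event occurs together with $X_e\ge1$ and with $X_e=2$, respectively.

Suppose the ends of $e$ differ with probability $\delta_e$, and evaluate the table at $\ell=u=\delta$. Then $M_e=A_e+C_e$. For a single link, $2a_e=A_e$ and $2c_e=C_e$. For a double link,

$$\Pr(X_e\ge1)=\frac{\sigma_e+\delta_e}2,\qquad\Pr(X_e=2)=\frac{\sigma_e-\delta_e}2.$$

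In both cases,

$$2a_e\le A_e,\qquad2c_e\le C_e.\tag{7}$$

*Necessity.* Take a law on $S$ with mean $x$, and let $\delta_e$ be the probability that the ends of $e$ differ. Lemma 3, applied conditionally on the event, and (7) give (3) and (4). They are trivial if $\lambda=0$. At every binary point, the number of links of a cycle $\Gamma$ with different ends has the parity of $\varepsilon(\Gamma)$. Taking expectations gives (5).

*Sufficiency.* The numbers $x,\delta$ determine a law on the ends of every link. For a double link, extend this law to the output of $v$ as follows. Draw $T$ uniformly from $[0,1]$. Set the output to 1 when $T<x_v$, and set the number of true literals to

$$\mathbf1[T<(s_e+\delta_e)/2]+\mathbf1[T<(s_e-\delta_e)/2].$$

Then draw the two literals given their number. This law attains equality in (7) on both sides.

Condition on either output value of positive probability. By (3), (4) and Lemma 3, the $X_e$ can be coupled so that $\sum_eX_e\ge b$. Drawing the literals given the $X_e$ produces a law $\mu_v$ that satisfies (1) and has the prescribed law on every set $\{v\}\cup N_B(v)$.

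Each $G_B$ is series–parallel. Replace $\delta_e$ by $1-\delta_e$ on links with an odd number of negative weights. Then (5) becomes the condition of Fact 3, so the link laws extend to the vertices of $G_B$. Draw each suppressed vertex conditionally on its two in-neighbors in $B$, using the law constructed above. This gives $\mu_B$. Lemma 1, with singleton clusters, completes the proof. ∎

### 3.2. Description in the original variables

Eliminating several variables normally requires combining many inequalities. Here, if each inequality of a unit can be satisfied somewhere in a box, then all of them can be satisfied at one point of the box.

**Lemma 4.** *Let $x\in[0,1]^V$. Suppose that numbers $\ell_e^0\le\ell_e\le u_e\le u_e^0$ satisfy the inequalities of a unit. Then there are $\delta_e\in[\ell_e,u_e]$ for which these inequalities hold with $\ell=u=\delta$.*

*Proof.* It suffices to shrink the interval of one link $e$ to a point. Substitute a common value $\delta\in[\ell_e,u_e]$ for its two endpoints. Call an inequality *rising* if it involved $u_e$, and *falling* if it involved $\ell_e$. The other inequalities are unaffected.

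All rising inequalities hold at $\delta=u_e$, and all falling ones hold at $\delta=\ell_e$. The two solution sets are closed, so they intersect if they cover the interval. Assume, for a contradiction, that some $\delta$ violates one inequality of each kind.

*The unit is a block.* Let the two inequalities be given by $(\Gamma,F)$ and $(\Gamma',F')$, with $e\in\Gamma\setminus F$ and $e\in F'$. Link $e$ contributes $\delta+(1-\delta)=1$ to their sum. Hence the nonnegative terms of all other links total less than 1.

A link $e'\ne e$ of $\Gamma\cap\Gamma'$ lying in exactly one of $F,F'$ would contribute $u_{e'}+1-\ell_{e'}\ge1$. Therefore $F\triangle F'$ consists of $e$ and a set $F''\subseteq\Gamma\triangle\Gamma'$, and $|F''|\not\equiv\varepsilon(\Gamma\triangle\Gamma')\pmod2$. Decompose $\Gamma\triangle\Gamma'$ into edge-disjoint cycles. One of them, $\Gamma''$, has $|F''\cap\Gamma''|\not\equiv\varepsilon(\Gamma'')$. It avoids $e$, so its inequality (5) holds. This inequality says that some of the terms above total at least 1, a contradiction.

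*The unit is a neuron.* The rising inequality must be (4), with $e$ double and $e\notin F$. It holds at $u_e$ and fails at $\delta$, so $\sigma_e+\delta<2\lambda$ on its side.

As the substituted value moves from $\ell_e$ to $\delta$, the term $M_e$ on this side is therefore constant. On the opposite side both $M_e$ and $C_e$ are constant, because $(2-\sigma_e)-\delta>2(1-\lambda)$. Thus (3) still holds at $\delta$, and the violated falling inequality is (4) on the same side as the rising one, for a set $F'\ni e$.

For every link $e'$ we have

$$2A_{e'}\ge M_{e'},\qquad A_{e'}+C_{e'}\ge M_{e'},\qquad2C_{e'}\ge M_{e'}-2\lambda.$$

For a single link these follow from $0\le M_{e'}\le2\lambda$. For a double link they follow from

$$M_{e'}=\min\{2\lambda,\sigma_{e'}+\ell_{e'}\}+C_{e'}\quad\text{and}\quad0\le C_{e'}\le A_{e'}.$$

Hence the link terms of the two violated inequalities total at least

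$$\sum_{e'}M_{e'}-2\lambda|F\cap F'|\ \ge\ 2\lambda\big(b-|F\cap F'|\big).$$

Since $F\ne F'$,

$$\Big\lceil\frac{b-|F|}2\Big\rceil+\Big\lceil\frac{b-|F'|}2\Big\rceil\le b-|F\cap F'|+\frac12.$$

The left side is an integer, so the term $1/2$ can be dropped. The sum of the two violated inequalities is then satisfied, a contradiction. ∎

*Proof of Theorem 1.* Let $x\in\operatorname{conv}(S)$ and take $\delta$ from Proposition 1. Widening an interval cannot decrease any affine piece of (3)–(5). Arguing from the leaves, we obtain $\beta_k-\delta_e\ge0$ and $\gamma_k+\delta_e\ge0$ for the parent link $e$ of each nonroot unit $k$. Hence $\delta_e\in[\ell_e,u_e]$ for all links. The same monotonicity gives $g_k\ge0$.

Conversely, let $x$ satisfy the conditions of the theorem. At each root, Lemma 4 gives values $\delta_e\in[\ell_e,u_e]$ for all its links. Proceed downward. Suppose that the parent link $e$ of unit $k$ has received its value. By (6) and $\alpha_k\ge g_k\ge0$,

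$$\min\{\alpha_k,\ \beta_k-\delta_e,\ \gamma_k+\delta_e\}\ge0.$$

Lemma 4, with the interval $[\delta_e,\delta_e]$ for $e$, supplies values for the other links of $k$. The resulting vector $\delta$ satisfies Proposition 1. ∎

### 3.3. Polyhedral analysis

*Separation problem.* The families (4) and (5) can be exponentially large, but they need not be enumerated.

**Proposition 2.** *If $D$ is pairwise and series–parallel, then $O(|D|)$ arithmetic operations and comparisons suffice to verify that $x\in\operatorname{conv}(S)$ or to find a violated valid linear inequality.*

*Proof.* Check the bounds first. In (4),

$$2\lceil(b-|F|)/2\rceil=b-|F|+\mathbf1[\,b-|F|\text{ is odd}\,].$$

One pass over the links of a neuron, keeping a minimum for each parity of $|F|$, therefore computes $\alpha_k,\beta_k,\gamma_k$ and $g_k$.

For a 2-connected block, remove the parent link from $G_B$, or any link if the block is a root. The remainder is built by series and parallel compositions, with the endpoints of the removed link as terminals. This decomposition is found in linear time [18]. For each piece, store the minimum of the link terms in (5) over terminal-to-terminal paths, for each parity of $|F|+\varepsilon$. Also store the minimum of (5) over cycles inside the piece. Each composition takes constant time.

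All the functions $u_e-\ell_e$ and $g_k$ are thus computed from affine functions of $O(1)$ coordinates by $O(|D|)$ additions and binary minima. If one is negative at $x$, fix a minimizing argument in every minimum. This gives an affine function that dominates it everywhere and equals it at $x$. Its nonnegativity is the required inequality, and one backward pass computes its coefficients. ∎

*When the single-neuron inequalities suffice.* The next result makes no assumption on the architecture. It rests on a property of one neuron.

Let $\psi(p)=\mathbf1[\sum_ip_i\ge b]$ on $\{0,1\}^n$, with $1\le b\le n$, and let $K$ be the hull of the points $(\psi(p),p)$. Call $Q\subseteq\{0,1\}^n$ *saturated* if every $(t,p)\in K$ with $p\in\operatorname{conv}(Q)$ is a convex combination of points $(\psi(q),q)$ with $q\in Q$.

**Lemma 5.** *If $Q$ is saturated and every coordinate takes both values on $Q$, then $Q=\{0,1\}^n$.*

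*Proof.* We use two observations. First, the vertex set of any face of $\operatorname{conv}(Q)$ is saturated. Second, if $n\ge2$, then $\psi$ is not affine, so $K$ is full-dimensional. Above any interior point of the cube, $K$ then contains a segment of positive length.

Take a counterexample minimizing first $n$ and then $|Q|$. Clearly $n\ge2$. The barycenter of $Q$ is interior to the cube. By minimality, every proper face of $\operatorname{conv}(Q)$ lies in the boundary of the cube. Hence

$$\operatorname{conv}(Q)=\operatorname{aff}(Q)\cap[0,1]^n.$$

By the second observation, $\psi$ is not constant on $Q$. Choose an edge $qq'$ of $\operatorname{conv}(Q)$ with $\psi(q)\ne\psi(q')$. This edge is saturated, so $K$ has only one point above its midpoint. The second observation, applied to the subcube spanned by $q$ and $q'$, shows that they differ in exactly one coordinate.

That coordinate direction is parallel to $\operatorname{aff}(Q)$, so $Q=\{0,1\}\times Q'$ after reordering. Fix the coordinate to 1 if $b\ge2$, and to 0 if $b=1$. The restricted neuron is nonconstant, and $Q'$ is a counterexample for it. This contradicts minimality. ∎

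**Theorem 3.** *For any network with no constant neuron, $R=\operatorname{conv}(S)$ if and only if $D$ is a forest.*

*Proof.* Forests were treated after the statement of Theorem 1. Suppose that $R=\operatorname{conv}(S)$ and that $D$ has a cycle.

Each $K_v$ projects onto the whole cube of its inputs. Exactness therefore passes to initial segments of a topological order. We may thus assume that $v$ is the last vertex, that $D-v$ is a forest, and that two vertices $i,j\in N(v)$ lie in the same tree of $D-v$.

Call the literals and the output of a neuron its *pins*. We claim that, for any ordered pair of distinct pins, the neuron's hull has a face on which no pin is constant and the first pin is at most the second. For fan-in 1, take the whole hull. Otherwise it suffices to obtain $p_1\le t\le p_2$ for any two literals $p_1,p_2$, where $t$ is the output.

- If $b=1$, use the face $t=p_2$.
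- If $b\ge2$, choose a set $I$ of $n-b+1$ inputs with $1\in I$ and $2\notin I$, and use the face $\sum_{h\in I}p_h=t$. Its binary points either have $t=0$, $p_I=0$ and arbitrary other literals, or have $t=1$, exactly one true literal in $I$, and all other literals true.

Both faces have the required properties.

Let $H$ be the incidence graph between the variables and the constraints (1) of $D-v$. It arises from $D-v$ by splitting each neuron into two adjacent nodes, so it is a forest. Follow its path from $i$ to $j$, starting with $x_i=1$. At each constraint, use the claim to choose a face on which the value of the entering variable forces that of the leaving variable.

Let $\Omega$ be the set of binary solutions of $D-v$ that lie on all the chosen faces. It is the vertex set of a face of the hull of $D-v$. Each restricted constraint allows both values of each of its variables, and $H$ is a forest, so every variable takes both values on $\Omega$. However, $x_i=1$ determines $x_j$.

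Let $Q$ be the set of literal vectors that $\Omega$ supplies to $v$. Then $Q$ has no constant coordinate and is not the full cube. Given $(t,p)\in K_v$ with $p\in\operatorname{conv}(Q)$, choose $x'\in\operatorname{conv}(\Omega)$ inducing $p$. Then $(x',t)\in R=\operatorname{conv}(S)$. Since $\operatorname{conv}(\Omega)$ is a face, any decomposition of this point uses only points over $\Omega$. Thus $Q$ is saturated, contradicting Lemma 5. ∎

### 3.4. On relaxations of general networks

Given any network, keep a set of arcs that forms a pairwise series–parallel subgraph. Redirect every other arc so that it starts at a fresh source. Apply Theorem 1, and then equate each fresh source with the vertex it replaced. The result contains $\operatorname{conv}(S)$, is contained in $R$, and can be separated in linear time.

Convexifying a bounded number of neurons at a time cannot replace the new inequalities.

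**Example 1.** Let $n\ge3$ be odd, and let $t_i$ be the majority of the inputs $x_i,x_{i+1},z_i$, with indices modulo $n$. Consider the point $x_i=1/2$, $z_i=t_i=0$.

It lies in the hull of any $n-1$ neurons: average the two alternating assignments along the remaining path. Now root the recursion at the cycle. On the second side of each neuron, inequality (4) with $F$ consisting of the link of $z_i$ gives $\ell_e\ge1$ for the double link. Inequality (5) with $F=\Gamma$ then fails. The point also violates the familiar odd-cycle inequality $\sum_i(x_i-t_i)\le(n-1)/2$.

Dropping either hypothesis of Theorem 1 leads to much harder polytopes. Pairwise networks that are not series–parallel include the Boolean quadric polytope, over which optimization is NP-hard. In series–parallel networks that are not pairwise, an input can reach a neuron through any number of copying neurons. Every 0–1 knapsack polytope is then affinely isomorphic to a face of some $\operatorname{conv}(S)$.

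## Appendix A. Proof of Lemma 2 when $d\ge2$

The joint laws that satisfy the hypotheses form a simplex cut by $d$ inequalities. The conclusion is preserved under mixtures, so it suffices to treat a vertex of this polytope. Such a law has at most $d+1$ atoms. Write them as $\xi^0,\dots,\xi^d$, with probabilities $\pi_0,\dots,\pi_d$, repeating atoms if necessary.

The *type* of an index $j$ is $\tau=(\xi_j^0,\dots,\xi_j^d)$. Let $n_\tau$ count the indices of type $\tau$. Over all possible types, consider the integer system

$$z_{\tau i}\ge0,\qquad\sum_{i=0}^dz_{\tau i}=n_\tau,\qquad\sum_{\tau,i}z_{\tau i}\tau_i\ge s.\tag{8}$$

Its matrix depends only on $d$ and $r$. Let $m$ be the modulus that Fact 4 gives for this matrix.

Choose an independent, finitely supported random vector $Z\in\mathbb Z_+^d$ with mean $(\mathbb E\sum_jX_j-b)/m$, and put $s=\sum_jX_j-mZ$. Then $s\equiv b\pmod m$ and $\mathbb Es=b$. When atom $\xi^i$ is drawn, the point with $z_{\tau i}=n_\tau$ for all $\tau$, and all other entries zero, solves (8) for this $s$.

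By Fact 4, the right-hand side describing the integer hull of (8) is affine in $s$ on the residue class of $b$. Taking expectations shows that the point $(\pi_in_\tau)_{\tau,i}$ lies in the integer hull for $s=b$. It is therefore the mean of a random integer solution $z$ of that system.

Given $z$, divide the indices of each type $\tau$ uniformly at random into groups of sizes $z_{\tau0},\dots,z_{\tau d}$. Set $X'_j=\xi_j^i$ for the indices $j$ in group $i$. Each index falls in group $i$ with probability $\pi_i$, so $X'_j$ has the law of $X_j$. By (8), $\sum_jX'_j\ge b$ always. ∎
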